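# Sharp Limits on Spectral Learning Curves for Mismatched Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sollich's approximation predicts the learning curve of a mismatched Gaussian process from the eigenvalues and noise levels of student and teacher. I determine, up to absolute constants, how wrong it can be and how far any formula using the same information can improve on it. I assume independent, identically distributed inputs, a square-integrable teacher, and a student whose prior variance is at most $s\ge3$ times its assumed noise variance. The true error can then exceed the prediction by a factor of order $s^2\ln s$, or fall below it by a factor of order $s^2$. Neither factor can be larger, whatever the eigenfunctions, dimension or sample size. The largest ratio between the errors of two problems with identical spectra is also of order $s^2\ln s$. The best possible spectral formula is therefore wrong, in the worst case, by a factor of order $s\sqrt{\ln s}$.

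## 1 Introduction

Eigenvalue formulae are now a standard way of predicting how quickly Gaussian processes (GPs) and kernel methods learn. Their prototype is the approximation derived by Sollich [1] for a 'student' whose model differs from that of the 'teacher' producing the data. It has since been proved accurate under concentration assumptions on the eigenfunctions [2, 3]. Its most striking predictions, such as repeated over-fitting maxima, concern students who assume little noise. This is also where the guarantees weaken and where failures have been found [4]. The aim here is to find how large such failures can be, and how much of them a better formula could avoid.

The setting is that of [1]. Training inputs $x^1,\dots,x^n$ are drawn independently from a fixed distribution, averages over which are written $\langle\cdot\rangle_x$. The teacher is a zero-mean GP with covariance $C_*$ and $\langle C_*(x,x)\rangle_x<\infty$. Its outputs are observed with independent noise of variance $\sigma_*^2\ge0$. The student assumes noise variance $\sigma^2>0$ and covariance $C(x,x')=\psi(x)^{\rm T}\psi(x')$, where $\psi$ is a measurable map into a separable Hilbert space. The learning curve $\epsilon(n)$ is the squared difference between the student's posterior mean and the teacher, averaged over teacher, data and test input. My one further assumption is

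$$C(x,x)\le s\,\sigma^2\quad\text{for all }x,\qquad s\ge 3. \tag{1}$$

From now on I choose units in which $\sigma^2=1$, and put $\rho=1+s$.

Let $\Lambda_i$ be the eigenvalues of $C$, including any zeros. Let $\Lambda_i^*$ be the variance of the teacher's coefficient along the $i$-th normalized eigenfunction. When the two covariances share their eigenfunctions, as in [1], the $\Lambda_i^*$ are the teacher's eigenvalues. Write

$$T_i=n\Lambda_i,\qquad N(u)=\sum_i\Big(\frac{T_i}{u+T_i}\Big)^2,\qquad b(u)=n\sum_i\Lambda_i^*\Big(\frac{u}{u+T_i}\Big)^2 .$$

Equations (11, 12) of [1] then rearrange to

$$\epsilon_{\rm S}=\frac{b(u)+\sigma_*^2N(u)}{n-N(u)},\qquad\text{where}\quad n=\frac nu+\sum_i\frac{T_i}{u+T_i}. \tag{2}$$

More generally, a *spectral formula* is any function of $n$, $s$, the noise levels and the pairs $(\Lambda_i,\Lambda_i^*)$.

That spectral formulae have limits was shown by Sollich and Halees [5], who used diagonal covariances to produce matched models with equal spectra and different learning curves. For mismatched models, Jin, Banerjee and Montúfar [6] obtain the asymptotic power laws under a growth condition on the eigenfunctions. The closest result needing only bounded prior variance is that of Mourtada and Rosasco [7]. For targets in the student's Hilbert space, they bound the noise-free error by $(1+s)^2$ times the optimal penalized error. They point out that this bound has no matching lower bound, and that it has the wrong order for smooth targets. Arguments based on matrix concentration bring in a logarithm of the dimension or sample size, which is unbounded at fixed $s$.

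I will compare both $\epsilon$ and $\epsilon_{\rm S}$ with the explicit quantity

$$\epsilon_0=\frac{b(1)+\sigma_*^2N(\rho)}{n}. \tag{3}$$

Section 2 shows that under (1) the ratio $\epsilon/\epsilon_0$ lies between $3/4$ and a constant times $s^2\ln s$. The same argument lowers the factor $(1+s)^2$ of [7] to order $s\ln s$. Section 3 shows that both orders are optimal. It constructs two fixed problems with the same spectra such that, along a sequence of sample sizes, (2) is asymptotically exact for one and too small by a factor of order $s^2\ln s$ for the other.

## 2 Bounding the learning curves

Begin with the comparison of (2) and (3). Since $u-1=\sum_i\Lambda_iu/(u+T_i)$, we have $1\le u\le\rho$. With $L_i=T_i/(u+T_i)$,

$$n-N(u)=\frac nu+\sum_iL_i(1-L_i)\ge\frac nu .$$

The Cauchy–Schwarz inequality also gives

$$n^2\le [n-N(u)]\Big[\frac nu+\sum_i\frac{L_i}{1-L_i}\Big]\le[n-N(u)]\frac{n\rho}{u}.$$

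Thus $n/[n-N(u)]$ lies between $1$ and $\min(u,\rho/u)$. Moreover $b(1)\le b(u)\le u^2b(1)$ and $N(\rho)\le N(u)\le(\rho/u)^2N(\rho)$. Hence

$$\epsilon_0\le\epsilon_{\rm S}\le\rho^2\epsilon_0. \tag{4}$$

For the true error it is convenient to use the inner product $(f,g)=n\langle fg\rangle_x$ on functions, with norm $\|\cdot\|$. Lengths of vectors are written $|\cdot|$, and $\mathbb E$ is the average over training inputs. The operator $Tf=n\langle C(\cdot,x)f(x)\rangle_x$ has eigenvalues $T_i$. Put

$$\Sigma=n\langle\psi\psi^{\rm T}\rangle_x,\qquad H=\sum_l\psi(x^l)\psi(x^l)^{\rm T},\qquad G=(I+H)^{-1}.$$

The nonzero eigenvalues of $\Sigma$ and $T$ agree. Given clean outputs of a function $f$, the student predicts $\hat f=\hat w^{\rm T}\psi$, where $\hat w=G\sum_lf(x^l)\psi(x^l)$. By linearity,

$$n\epsilon=\langle B(f)\rangle_f+\sigma_*^2V,\qquad B(f)=\mathbb E\|f-\hat f\|^2,\qquad V=\mathbb E\,{\rm tr}\,\Sigma GHG, \tag{5}$$

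where $f$ is drawn from the teacher. The teacher average of $\|(I+T)^{-1}f\|^2$ is $b(1)$.

**The lower bound and the noise term.** Let $\mathbf K_{lm}=\delta_{lm}+C(x^l,x^m)$, and let $\mathbf f$ be the vector of values $f(x^l)$. Define a symmetric operator $A$ by $(g,Af)=\mathbb E\,\mathbf g^{\rm T}\mathbf K^{-1}\mathbf f$. Then $\mathbb E\hat f=TAf$. There are two variational expressions,

$$\mathbf f^{\rm T}\mathbf K^{-1}\mathbf f=\min_w\Big\{|w|^2+\sum_l[f(x^l)-w^{\rm T}\psi(x^l)]^2\Big\}=\max_\alpha\{2\alpha^{\rm T}\mathbf f-\alpha^{\rm T}\mathbf K\alpha\}.$$

In the first, insert a $w$ independent of the data. In the second, insert $\alpha_l=a(x^l)$ for a fixed function $a$, so that $\mathbb E\,\alpha^{\rm T}\mathbf K\alpha\le\rho\|a\|^2+(a,Ta)$. These devices follow the bounds for matched models in [8]. Averaging and then optimizing yields

$$(\rho I+T)^{-1}\preceq A\preceq(I+T)^{-1}. \tag{6}$$

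Now set $a=Af$, let $m=f-Ta$ be the mean residual, and put $y=m-a$. The upper bound in (6) implies $A(I+T)A\preceq A$. This gives $\|a\|^2\le(a,m)$, or equivalently $\|y\|^2\le(y,m)$. With $L=T(I+T)^{-1}$ we have $(I+T)^{-1}f=m-Ly$. Since $0\preceq L\preceq I$,

$$\|m-Ly\|\le\|m-\tfrac12y\|+\tfrac12\|y\|\le\sqrt{\|m\|^2-\tfrac34\|y\|^2}+\tfrac12\|y\|\le\tfrac2{\sqrt3}\|m\|.$$

Jensen's inequality gives $B(f)\ge\|m\|^2$, and so

$$B(f)\ge\tfrac34\|(I+T)^{-1}f\|^2. \tag{7}$$

For the noise term, note that $V=n^2\,\mathbb E\langle[\psi(x)^{\rm T}G\psi(x^1)]^2\rangle_x$. Averaging the expression in square brackets over $x^2,\dots,x^n$ gives the integral kernel of $TA$. Thus $V$ is at least the squared Hilbert–Schmidt norm of $TA$. By (6), the diagonal elements of $TA$ in the eigenbasis of $T$ are at least $T_i/(\rho+T_i)$.

Conversely, let $v_i$ be a unit eigenvector of $\Sigma$ with eigenvalue $T_i>0$. Then $f_i=v_i^{\rm T}\psi$ is an eigenfunction of $T$ with $\|f_i\|^2=T_i$, and

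$$q_i:=1-\mathbb E\,v_i^{\rm T}Gv_i=(f_i,Af_i)\in\Big[\frac{T_i}{\rho+T_i},\frac{T_i}{1+T_i}\Big].$$

As $GHG=G-G^2$, Jensen's inequality gives $V\le\sum_iT_iq_i(1-q_i)$. Together these estimates show that

$$N(\rho)\le V\le\rho^2N(\rho). \tag{8}$$

**An inequality for random signs.** It remains to bound $B(f)$ from above. In high dimension there can be directions which are large on test inputs and almost invisible on the training inputs. We cannot exclude these, and must show instead that the student's error does not concentrate on them.

Let $\tau_1,\dots,\tau_n$ be independent uniform signs, with average $\mathbb E_\tau$ and $L^q$ norms $\|\cdot\|_q$. A superscript $(i)$ means that $\tau_i$ has been flipped, and $\partial_i\chi=(\chi-\chi^{(i)})/2$. I use three standard facts [9]:

- A vector-valued polynomial $\chi$ of degree at most $m$ obeys $\sum_i\|\partial_i\chi\|_2^2\le m\|\chi\|_2^2$.
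- A real function $P$ and a set $U$ of coordinates obey $\|P-\mathbb E_\tau[P|\tau_U]\|_2^2\le\sum_{l\notin U}\|\partial_lP\|_2^2$.
- A real polynomial of degree at most $m$ obeys Bonami's inequality, $\|P\|_q\le(q-1)^{m/2}\|P\|_2$ for $q\ge2$.

Take vectors $e_i$ with $|e_i|^2\le\delta$ and $\sum_ie_ie_i^{\rm T}\preceq I$. Define

$$Z=\sum_i\tau_ie_ie_i^{\rm T},\qquad D(\chi)^2=\sum_i\|e_i^{\rm T}\partial_i\chi\|_2^2 .$$

The operator $Z$ is a contraction. Splitting $e_i^{\rm T}\chi$ and $e_i^{\rm T}\chi'$ into parts even and odd in $\tau_i$, and using Cauchy–Schwarz, gives

$$|\mathbb E_\tau\,\chi^{\rm T}Z\chi'|\le\|\chi\|_2D(\chi')+D(\chi)\|\chi'\|_2. \tag{9}$$

A polynomial of degree at most $j$ has $D(\chi)\le\sqrt{j\delta}\,\|\chi\|_2$. Applying (9) to $Z^je_i$ and $Z^{j-1}e_i$, we get by induction

$$\|Z^je_i\|_2^2\le(4j\delta)^j\delta. \tag{10}$$

Fix an integer $k\ge1$ with $8k\delta\le1$, and put $w_i=|Z^ke_i|^2/\delta$. By (10), $w_i$ is small on average when $k\delta$ is small. We need it to remain small when weighted by functions of $\tau$. Suppose that $\beta_i,\gamma_i\ge0$ satisfy, for all $i$ and $U$,

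$$\beta_i(\tau')\le\sum_{l\in U\cup\{i\}}\gamma_l(\tau)\quad\text{whenever }\tau'=\tau\text{ outside }U, \tag{11}$$

and write $\Gamma^2=\sum_l\|\gamma_l\|_2^2$. The plan is to expand $w_i$ into pieces depending on few signs, and to use (11) to decouple $\beta_i$ from each piece. This step was suggested by the hybrid argument for quantum search [10].

The telescoping identity

$$\partial_lZ^m=\tau_l\sum_{j<m}Z^je_le_l^{\rm T}(Z^{(l)})^{m-1-j}, \tag{12}$$

followed by Hölder's inequality and Bonami's inequality with $q=4$, gives

$$p_{il}:=\|\partial_lw_i\|_2\le\frac{3^k}{\delta}\sum_{j<2k}\|e_i^{\rm T}Z^je_l\|_2\,\|e_i^{\rm T}Z^{2k-1-j}e_l\|_2 .$$

The right side is symmetric in $i$ and $l$. By Cauchy–Schwarz and (10), every row sum and column sum of $(p_{il})$ is at most

$$2k\,3^k(8k\delta)^{k-1/2}\le(288k\delta)^{k/2}=:\kappa .$$

Also $\mathbb E_\tau w_i\le\kappa$, and therefore $\|w_i\|_2\le2\kappa$.

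For $m\ge0$ define the deterministic sets $U_m(i)=\{i\}\cup\{l:p_{il}>4^{-m}\kappa\}$. Each has at most $2\cdot4^m$ elements, and each $l$ lies in $U_m(i)$ for at most $2\cdot4^m$ values of $i$. Let $w_{im}$ be the conditional mean of $w_i$ given the signs in $U_m(i)$. Then $\|w_i-w_{im}\|_2\le2^{-m}\kappa$. Put $\Delta_{i0}=w_{i0}$ and $\Delta_{im}=w_{im}-w_{i,m-1}$ for $m\ge1$. These pieces sum to $w_i$ and have degree at most $2k$, so

$$\|\Delta_{im}\|_8\le7^k\|\Delta_{im}\|_2\le7^k2^{1-m}\kappa .$$

Let $\bar\beta_i$ be the maximum of $\beta_i$ over the signs in $U_m(i)$. It is independent of $\Delta_{im}$. By (11), $\bar\beta_i\le\sum_{l\in U_m(i)}\gamma_l$, whence $\sum_i\|\bar\beta_i\|_2^2\le(2\cdot4^m)^2\Gamma^2$. Using $\beta_i\le\gamma_i$ and Hölder's inequality,

$$\sum_i\mathbb E_\tau\beta_i^2|\Delta_{im}|\le\Gamma^{7/4}\Big(\sum_i\mathbb E_\tau\bar\beta_i^2\;\mathbb E_\tau\Delta_{im}^8\Big)^{1/8}\le(2\cdot4^m)^{1/4}\,7^k2^{1-m}\kappa\,\Gamma^2 .$$

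The sum over $m$ is at most $9\cdot7^k\kappa\Gamma^2$. With $c_1=288\cdot63^2$, we conclude that

$$\sum_i\mathbb E_\tau\,\beta_i^2w_i\le(c_1k\delta)^{k/2}\,\Gamma^2. \tag{13}$$

Next, call a vector-valued function $\chi(\tau)$ *stable with weights* $\gamma_l\ge0$ if

$$|\chi(\tau')-\chi(\tau)|\le\sum_{l\in U}\gamma_l(\tau)\quad\text{whenever }\tau'=\tau\text{ outside }U.$$

Take such a $\chi$, define $\Gamma$ as before, and suppose that $0<\eta\le1/4$ and $c_1k\delta\le\eta^{12}$. Put $\chi_j=Z^j\chi$ and $\nu_j=\|\chi_j\|_2$. I estimate $D(\chi_j)$ for $0\le j\le k$.

Call $i$ *bad* at $\tau$ if $|Z^le_i|>\eta^l\sqrt\delta$ for some $l\le k$. The spectral measure of $Z$ in the vector $e_i/\sqrt\delta$ has mass at most one, so Hölder's inequality shows that a bad $i$ has $w_i>\eta^{2k}$. Telescoping the powers of $Z$ shows that $\chi_j$ is stable with weights $\gamma_i+2\sum_{l<j}|e_i^{\rm T}\chi_l|$. The total norm of these weights is at most $\Gamma+2k\nu_0$, and with them $\beta_i=|\partial_i\chi_j|$ satisfies (11). By (13), the bad indices contribute at most $\eta^{2k}(\Gamma+2k\nu_0)$ to $D(\chi_j)$.

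For the other indices use (12) in the form

$$e_i^{\rm T}\partial_i\chi_j=(Z^je_i)^{\rm T}\partial_i\chi+\tau_i\sum_{l<j}(e_i^{\rm T}Z^le_i)\;e_i^{\rm T}\chi^{(i)}_{j-1-l}.$$

Adding the two contributions gives

$$D(\chi_j)\le\eta^j\Gamma+\delta\sum_{l<j}\eta^l\nu_{j-1-l}+\eta^{2k}(\Gamma+2k\nu_0). \tag{14}$$

Suppose that $\nu_1>4\eta\nu_0$. Since $\nu_j^2\le\nu_{j-1}\nu_{j+1}$, the ratios $\nu_{j+1}/\nu_j$ are nondecreasing and all exceed $4\eta$. Then (14) implies

$$\frac{D(\chi_j)}{\nu_j}\le\frac{\delta}{3\eta}+2k\Big(\frac\eta4\Big)^k+\frac{2\Gamma}{4^j\nu_0}\le\eta+\frac{2\Gamma}{4^j\nu_0}.$$

Applying (9) to $\chi_k$ and $\chi_{k-1}$, we obtain

$$\frac{\nu_1}{\nu_0}\le\frac{\nu_k}{\nu_{k-1}}\le\frac{D(\chi_{k-1})}{\nu_{k-1}}+\frac{D(\chi_k)}{\nu_k}\le2\eta+\frac{10\,\Gamma}{4^k\nu_0}.$$

The following therefore holds whether or not $\nu_1>4\eta\nu_0$.

**Lemma.** *Let $Z$ be as above, and let $\chi$ be stable with weights of total norm $\Gamma$. If $0<\eta\le1/4$ and the integer $k\ge1$ satisfies $c_1k\delta\le\eta^{12}$, then*

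$$\|Z\chi\|_2\le4\eta\|\chi\|_2+10\cdot4^{-k}\,\Gamma. \tag{15}$$

No dimension appears in (15), and a large $\Gamma$ can be offset by a $k$ of order $\ln\Gamma$.

**The upper bound.** Fix $f$ and any vector $h$. Put $g=f-h^{\rm T}\psi$ and $v=h-\hat w$, so that the residual is $r=f-\hat f=g+v^{\rm T}\psi$. Following the usual symmetrization, draw $2n$ independent inputs $x_i^\pm$ and train on the $x_i^{\tau_i}$. Hold these $2n$ inputs fixed for now, write $\psi_i^\pm=\psi(x_i^\pm)$, and set

$$S=\sum_{i,\pm}\psi_i^\pm\psi_i^{\pm\rm T},\qquad Y=\mathbb E_\tau\sum_{i,\pm}r(x_i^\pm)^2 .$$

The normal equations read $\hat w(\tau)=\sum_ir_\tau(x_i^{\tau_i})\psi_i^{\tau_i}$. They give

$$[I+H(\tau')][\hat w(\tau')-\hat w(\tau)]=\sum_i\big[r_\tau(x_i^{\tau'_i})\psi_i^{\tau'_i}-r_\tau(x_i^{\tau_i})\psi_i^{\tau_i}\big].$$

Hence $v$ is stable with weights $\sqrt s\,(|r(x_i^+)|+|r(x_i^-)|)$.

Choose

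$$\eta_0=1/272,\qquad k=k_0+\lceil\log_2s\rceil,\qquad M=2c_1k\,\eta_0^{-12}.$$

Since $16^{-k}ks^2\le4^{-k_0}$, an absolute constant $k_0$ ensures that $124^2\,16^{-k}s^2M\le1/8$. Note that $M=O(\ln s)$.

For $j\ge0$ let $P_j$ be the spectral projection of $S$ on $(2^jMs,2^{j+1}Ms]$. Define

$$Q_j=\sum_{l\ge j}P_l,\qquad \xi_j=S^{1/2}P_jv,\qquad \xi=\sum_j\xi_j .$$

Let $Z^\pm$ be the operator $Z$ built from the vectors $S^{-1/2}Q_0\psi_i^\pm$. Its compression $Q_jZ^\pm Q_j$ has the same form, with $\delta=2^{-j}/M$. The function $\xi_j$ is stable with $\Gamma^2\le2^{j+2}Ms^2Y$. Because $(k+j)2^{-j/2}\le2k$, the Lemma applies with parameters $k+j$ and $\eta_02^{-j/24}$. Summing (15) over $j$ and using Cauchy–Schwarz,

$$\sum_j\|Q_jZ^\pm\xi_j\|_2\le17\eta_0\|\xi\|_2+31\cdot4^{-k}s\sqrt{MY}.$$

We can write $\xi^{\rm T}Z^\pm\xi=\sum_j(\xi_j+2\sum_{l>j}\xi_l)^{\rm T}Q_jZ^\pm\xi_j$, where each vector in parentheses has length at most $2|\xi|$. Therefore

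$$|\mathbb E_\tau\,\xi^{\rm T}(Z^+-Z^-)\xi|\le\tfrac14\|\xi\|_2^2+124\cdot4^{-k}s\sqrt{MY}\,\|\xi\|_2\le\tfrac12\|\xi\|_2^2+\tfrac18Y .$$

With $v_>=Q_0v$, the quadratic form on the left is $2v_>^{\rm T}Hv_>-|\xi|^2$. So $\|\xi\|_2^2\le4\,\mathbb E_\tau v_>^{\rm T}Hv_>+Y/4$. The remainder $v_<=v-v_>$ obeys $v_<^{\rm T}Hv_<\le v_<^{\rm T}Sv_<\le Ms|v|^2$. It follows that

$$\mathbb E_\tau v^{\rm T}Sv\le8\,\mathbb E_\tau v^{\rm T}Hv+9Ms\,\mathbb E_\tau|v|^2+Y/4 .$$

Insert this into $Y\le2\sum_{i,\pm}g(x_i^\pm)^2+2\,\mathbb E_\tau v^{\rm T}Sv$, solve for $Y$, and average over the $2n$ inputs. The inputs not used for training contribute exactly $B(f)$ to the average of $Y$. Since $(I+H)v$ equals

$$z=h-\sum_lg(x^l)\psi(x^l),$$

the outcome is

$$B(f)\le8\|g\|^2+36Ms\;\mathbb E\,z^{\rm T}Gz. \tag{16}$$

For arbitrary $h$ we have $z^{\rm T}Gz\le2|h|^2+2\sum_lg(x^l)^2$. A better bound is available for the choice $g=(I+T)^{-1}f$ and $h=n\langle g\psi\rangle_x$, which is allowed because $h^{\rm T}\psi=Tg=f-g$. In that case $z$ is a centred sum of independent vectors, and $\mathbb E\,z^{\rm T}Gz\le\mathbb E|z|^2\le s\|g\|^2$. Combining (16) with (4), (5), (7) and (8) gives the result of this section.

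**Theorem 1.** *There is an absolute constant $c$ such that, under (1), for every input distribution, every square-integrable teacher, every $\sigma_*^2\ge0$ and every $n\ge1$,*

$$\tfrac34\,\epsilon_0\le\epsilon\le c\,s^2\ln s\;\epsilon_0,\qquad\frac{3\,\epsilon_{\rm S}}{4(1+s)^2}\le\epsilon\le c\,s^2\ln s\;\epsilon_{\rm S}. \tag{17}$$

*Moreover, every square-integrable $f$ satisfies*

$$B(f)\le c\,s\ln s\;\min_h\big\{\|f-h^{\rm T}\psi\|^2+|h|^2\big\}. \tag{18}$$

For ridge regression with penalty $\lambda$ and features of length at most $R$, one has $s=R^2/(n\lambda)$. Equation (18) is then the improvement of the bias bound of [7] announced above.

## 3 Examples

I now show that the orders in Theorem 1 are attained. The main example rests on the coupon collector's problem, which has also been used to show that a logarithm is needed for constrained least squares [11].

Set $p=\lceil s\ln s\rceil$ and $t=\ln p$. Take orthonormal vectors $h,\omega_1,\dots,\omega_p$, and let $\bar\omega$ be the mean of the $\omega_l$. A *block* consists of one special input and $p$ coupons, with features

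$$\psi_0=\sqrt s\,h,\qquad\psi_l=a(\omega_l-\bar\omega)+\frac ap\,h\quad(1\le l\le p),\qquad a^2=\frac{s}{1-p^{-1}+p^{-2}} .$$

All have squared length $s$, and $s\le a^2\le4s/3$. Suppose that the training set is expected to contain the special input once and each coupon $t$ times. Then $f=h^{\rm T}\psi$ is an eigenfunction of $T$, with eigenvalue and squared norm both equal to

$$T_*=s+ta^2/p\in[s,2s].$$

The student believes that the $p$ coupon values nearly sum to zero, while the target has the small value $a/p$ on all of them. If a single coupon is missing from the data, the student gives it a large value of the opposite sign.

To make this precise, assume that the special input is absent and that coupon $l$ occurs $m_l$ times. The residuals are $r_l=\psi_l^{\rm T}Gh$. Multiplying $(I+H)Gh=h$ by $\psi_l^{\rm T}$ gives

$$(1+a^2m_l)\,r_l=\frac ap+\frac1p\Big(1-\frac1p\Big)\sum_{l'}a^2m_{l'}r_{l'} .$$

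The right side does not depend on $l$. Solving for it,

$$r_l=\frac{a}{(1+a^2m_l)\,[1+(1-1/p)W]},\qquad W=\sum_{l'}\frac1{1+a^2m_{l'}} .$$

Take the counts to be independent Poisson variables. The special input is then absent with probability $1/e$, and a given coupon with probability $1/p$. For $m\ge1$ we have $1/(1+a^2m)\le2/[a^2(m+1)]$, and the mean of $1/(m_l+1)$ is at most $1/t$. Given that coupon $l$ is absent, the mean of $1+W$ is therefore at most $3+2p/(a^2t)\le7$. By Jensen's inequality,

$$t\sum_l\mathbb E\,r_l^2\ge\frac{t\,a^2}{49e}\ge\frac{s\ln s}{134}. \tag{19}$$

Predicting zero would incur only $T_*\le2s$. For large $s$, clean data thus make the error worse by a factor of order $\ln s$. Yet the eigenvalue $T_*\ge s$, which the special input supplies, suggests that only a fraction of order $s^{-2}$ of the error should remain.

The **first problem** repeats this block at a sequence of scales. Let $n_j=n_02^{j^2}$ for $j\ge1$, with an integer $n_0\ge2(pt+1)$. Take mutually orthogonal copies of the block. In copy $j$, give the special input probability $1/n_j$ and each coupon probability $t/n_j$. Put the remaining probability on one further input, with its own orthogonal feature of squared length $s$. If $f_j$ is the target of copy $j$, let the teacher have covariance

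$$C_*(x,x')=\sum_jj^2f_j(x)f_j(x').$$

This has finite trace $\sum_jj^2T_*/n_j$, and shares its eigenfunctions with $C$. Fix any $\sigma_*^2\ge0$.

Consider $n=n_j$ with $j\to\infty$, allowing implied constants to depend on $s$ and $\sigma_*$. Each block has $p$ nonzero eigenvalues, so

$$d:=\sum_i\frac{T_i}{1+T_i}=O(j).$$

In (2) this gives $u\to1$ and $N(u)=O(j)$. The contribution of block $i\ne j$ to $b(1)$ is $O(i^22^{-|i^2-j^2|})$, and these contributions sum to $o(1)$. Hence

$$n\epsilon_{\rm S}\sim b(1)\sim\frac{j^2T_*}{(1+T_*)^2}\le\frac{j^2}{s}. \tag{20}$$

On the other hand, $n\epsilon\ge j^2B(f_j)$. The counts in block $j$ converge to independent Poisson variables, so Fatou's lemma and (19) give

$$\liminf_jB(f_j)\ge\frac{s\ln s}{134}. \tag{21}$$

The minimum in (18) is at most $1$ for $f_j$. Thus the factor $s\ln s$ in (18) is optimal.

The **second problem** has the same spectra, carried by linear functions of binary inputs. Let $x$ have independent uniform components $x_i=\pm1$, one for each nonzero $\Lambda_i$ of the first problem, and put

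$$C(x,x')=\sum_i\Lambda_ix_ix_i',\qquad C_*(x,x')=\sum_i\Lambda_i^*x_ix_i' .$$

Again $C(x,x)=s$. For $n=n_j$ and $f=x_i$, take $g=f/(1+T_i)$ and the corresponding $h$, $z$ and $v=Gz$ from the end of Section 2. The residual is $g+v^{\rm T}\psi$, and I claim that its second part is negligible.

Put $J=(I+\Sigma)^{-1/2}$ and $X=J(H-\Sigma)J$. Every input has $|J\psi|^2=d/n$. The Hilbert–Schmidt norm of $X$ therefore has mean at most $d/\sqrt n$, and changes by at most $2d/n$ when one input is replaced. By the bounded differences inequality [12], it exceeds its mean by $y$ with probability at most $\exp[-ny^2/(2d^2)]$. For large $j$ it is thus at most $1/2$, except with probability $\exp[-n/(32d^2)]$.

Outside this exceptional event, $v^{\rm T}\Sigma v\le|(I+X)^{-1}Jz|^2\le4|Jz|^2$. We also have $\mathbb E|Jz|^2\le(d/n)\|g\|^2$. Because $|g(x)|$ is constant, the bound $v^{\rm T}\Sigma v\le ns|z|^2\le4n^2s^2\|g\|^2$ holds always. Hence $\mathbb E\,v^{\rm T}\Sigma v=o(\|g\|^2)$ and $B(f)\sim\|g\|^2$, uniformly in $i$. By (8) the noise term is $O(j)$, so $n\epsilon\sim b(1)$. With (20) and (21), this proves the following.

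**Theorem 2.** *For every $s\ge3$ and $\sigma_*^2\ge0$ there are two fixed problems with the same pairs $(\Lambda_i,\Lambda_i^*)$ and the same noise levels. In each, $C(x,x)=s\sigma^2$ everywhere, and student and teacher share their eigenfunctions. Their learning curves $\epsilon$ and $\epsilon'$ satisfy, along a sequence $n_j\to\infty$,*

$$\liminf_j\frac{\epsilon(n_j)}{\epsilon_{\rm S}(n_j)}\ge\frac{s^2\ln s}{134},\qquad\lim_j\frac{\epsilon'(n_j)}{\epsilon_{\rm S}(n_j)}=1 .$$

In particular, the gap survives when the student knows the true noise level.

Two simpler examples complete the picture; both are versions of the diagonal model of [5]. The first shows that (2) can be too *large* by the factor allowed in (17), up to the constant $4/3$. Take one input of probability $\pi$, and $n^2$ others sharing the rest equally. Let $C(x,x')=s\delta_{xx'}$, and take a noise-free teacher with unit variance on the first input and zero elsewhere. If $m$ is the binomial count of the first input, then as $n\to\infty$,

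$$\epsilon=\pi\,\mathbb E(1+sm)^{-2}\sim\frac{\pi}{(n\pi s)^2},\qquad\epsilon_{\rm S}\ge\frac{\pi u^2}{(u+n\pi s)^2},\qquad u\ge1+\frac{(1-\pi)s}{1+s/n}.$$

Letting $\pi\to0$ afterwards shows that the supremum of $\epsilon_{\rm S}/\epsilon$ is at least $(1+s)^2$.

The second shows that uniform binary inputs and the parity eigenfunctions used in [1] can remove at most the logarithm. Take $p\ge2$ equally likely inputs forming a hypercube, with $C=C_*=s\delta_{xx'}$, $\sigma_*=0$ and $n=2p$. Unseen inputs give $\epsilon\ge s(1-1/p)^{2p}\ge s/16$. In (2) we have $u\le2$ and $N(u)\le n/2$, so $\epsilon_{\rm S}\le2/s$. The ratio $\epsilon/\epsilon_{\rm S}$ is at least $s^2/32$.

Finally, define the *error factor* of a spectral formula $F$ as the supremum of $\max(F/\epsilon,\epsilon/F)$ over all $n$ and all problems obeying (1) with $\epsilon>0$. Any $F$ makes the same prediction for both problems of Theorem 2, so its error factor is at least $s\sqrt{\ln s/134}$. Theorem 1 supplies the matching upper bounds.

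**Theorem 3.** *Under (1), Sollich's formula has error factor $\Theta(s^2\ln s)$. The smallest error factor of any spectral formula is $\Theta(s\sqrt{\ln s})$, and this order is attained by $F=s\sqrt{\ln s}\;\epsilon_0$. The implied constants are absolute.*

In summary, for a student of bounded prior variance the spectra confine the learning curve to an interval whose endpoints differ by a factor of order $s^2\ln s$, and in the worst case to no narrower one. The error factor of Sollich's formula can be reduced to the order of its square root, and no further. This is a worst-case statement: where the eigenfunctions concentrate, (2) remains far more accurate than the formula of Theorem 3. The example producing the logarithm uses a very uneven input distribution, and I leave open whether the logarithm can also occur for stationary covariances with uniform inputs.
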